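# The Exact Price of Online Selection among Conformal Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Several conformal predictors are often run on one data stream, each with long-run miscoverage at most $\alpha$. Stable selection among them retains coverage when its prior is fixed beforehand, but methods that learn the prior need further assumptions. We determine what learning costs. With $K\le 1/\alpha$ predictors and final miscoverage $c\alpha$, the minimax excess size over the best predictor is governed by $(1-c/K)^K$, against $1-c/K$ for a fixed prior. We give an algorithm attaining this curve, and a lower bound for all procedures that is exact when the available saving is small. We also show that coming within any constant factor of the best predictor costs a full Bonferroni correction. Finally, ignoring the labels multiplies the required miscoverage by a factor of essentially $\ln K$.

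## 1 Introduction

Conformal prediction turns any forecasting model into prediction sets with guaranteed coverage (Vovk, Gammerman and Shafer, 2005). Its online versions keep the long-run fraction of misses below $\alpha$ on arbitrary data (Gibbs and Candès, 2021). A user who receives $K$ such sets in each round would like to report the smallest, but this can raise the miscoverage to $K\alpha$. Hegazy et al. (2025) showed that $(\eta,\tau)$-stable selection has miscoverage at most $e^\eta\alpha+\tau$, and that their MinSE mechanism is optimal among stable rules once it is given the right prior. That prior encodes which predictors are good, which the user does not know. COMA (Gasparin and Ramdas, 2024) and AdaCOMA (Hegazy et al., 2025) learn it from past sizes. Their coverage bounds, however, involve a weighted error rate that the validity of the individual predictors does not keep near $\alpha$. We ask how much coverage must be given up in order to learn which sets to select.

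**Contributions and outline.** We compare a procedure with MinSE at stability level $k=e^\eta$, run with the best prior in hindsight. For $k=1$ this is the best single predictor. If $K\alpha\le1$ and the procedure may have miscoverage $c\alpha$, the optimal excess average size is

$$
G\left(1-\frac cK\right)^{K/k},
$$

where $G$ bounds the average saving of the benchmark over a safe fallback set. The upper bound always holds. When $k$ divides $K$, it is exact for all $G$ below an explicit threshold. With no restriction on the saving, it is tight within a factor $18$ if also $K\alpha\le 1/2$.

After the preliminaries of Section 2, Section 3 presents the algorithm. It runs MinSE with learned capacities, and competes with any finite family of pointwise selection rules. Section 4 establishes its optimality. It also shows that any procedure whose long-run size is within a constant factor of the best predictor has worst-case miscoverage at least $\min\{1,K\alpha\}$. This applies to COMA and AdaCOMA. Section 5 finds the sharp asymptotic price for procedures that, like those two, never look at the labels. The paper is theoretical and reports no experiments.

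**Related Work.** Stability was developed as a tool for post-selection inference by Zrnic and Jordan (2023). For exchangeable data, Yang and Kuchibhotla (2025), Liang et al. (2024) and Wang and Wang (2026) select among conformal predictors using calibration scores. Huang et al. (2026) learn aggregation weights from an independent sample. Neither resource is available for black-box sets on an arbitrary stream.

The closest results concern online learning under a budget. Mannor et al. (2009) showed that vanishing regret is incompatible with an adversarial long-run constraint. Blum and Shao (2020) showed this even when every expert satisfies the constraint. Logarithmic trade-offs are known in related models. Immorlica et al. (2022) obtain a logarithmic competitive ratio, and Sarkar et al. (2025) obtain $O(\sqrt T)$ regret while overspending by a factor $O(\log T)$. Srinivas (2026) proves a logarithmic trade-off between volume and mistakes against the best fixed interval. An inflation of order $\ln(1/\varepsilon)$ for regret $\varepsilon$ is therefore expected. These works do not identify the curve, its saturation at the Bonferroni level, or the value of labels. Braverman et al. (2026) give optimal regret rates when the experts stay close to a common spending schedule, which our model does not require.

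Several ideas in our proofs have earlier sources. Increasing prices, threat-based play and expressions of the form $n(1-R^{-1/n})$ come from one-way trading (El-Yaniv et al., 2001). Replacing the least valuable unit of a budget is the free-disposal idea (Feldman et al., 2009). In both problems costs are seen before acting, whereas misses are not. We bridge this gap with self-consistent forecasts in the spirit of defensive forecasting (Vovk, Takemura and Shafer, 2005), using the multiplicative update of Cesa-Bianchi et al. (2007). Srinivas (2026) also uses labels on intervals of varying scale for lower bounds. The logarithm in Section 5 has the same origin as in Awerbuch et al. (1996) and in online covering (Buchbinder and Naor, 2009).

## 2 Preliminaries in Online Conformal Selection

**Online Setting.** In round $t$, we observe sets $C^{(t)}_1,\dots,C^{(t)}_K\subseteq\mathcal Y$, with $K\ge2$. We also have a *fallback* set $C^{(t)}_0$ that contains all of them and is known to contain the label. One can always take $C_0^{(t)}=\mathcal Y$. A *procedure* outputs a random set $\hat C^{(t)}$, which may depend measurably on the current sets and on the past. It need not be one of the given sets. The label $Y_t$ is then revealed.

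We take $\mathcal Y=[0,1]$ with Lebesgue measure $\lambda$. All upper bounds hold for any label space and any monotone size with values in $[0,1]$. Write

$$
\xi_{t,i}=\lambda(C^{(t)}_i),\qquad z_{t,i}=\mathbf 1\{Y_t\notin C^{(t)}_i\},\qquad Z_i(T)=\sum_{t\le T}z_{t,i}.
$$

Predictor $i$ has long-run coverage $1-\alpha$, for $\alpha\in(0,1)$, if

$$
\limsup_{T\to\infty} Z_i(T)/T\le\alpha. \tag{1}
$$

The sequence of sets and labels is arbitrary and fixed. Averaging only over the randomness of the procedure, we define

$$
\mathrm{Miss}_T=\sum_{t\le T}\mathbb P\{Y_t\notin\hat C^{(t)}\},\qquad 
\mathrm{Size}_T=\sum_{t\le T}\mathbb E\,\lambda(\hat C^{(t)}),\qquad 
S_T=\sum_{t\le T}\xi_{t,0}-\mathrm{Size}_T .
$$

We call $S_T$ the *saving* of the procedure.

**MinSE with Capacities.** Given $u\in\mathbb R_+^K$, visit the $K$ sets in order of increasing size. Give set $i$ probability $u_i$, or all the remaining probability if that is less. Assign what is left to the fallback. The resulting distribution $p^\star(u,\xi_t)$ minimizes the expected size subject to $p_i\le u_i$ for $i\in[K]$.

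For a prior $b\in\Delta^{K-1}$, the choice $u=e^\eta b$ gives the MinSE rule of Hegazy et al. (2025) with $\tau=0$. A positive $\tau$ is obtained by adding $\tau$ to the capacity of the smallest set. For $k\ge1$, our benchmark is

$$
\mathrm{OPT}_T(k)=\min_{b\in\Delta^{K-1}}\sum_{t\le T}\xi_t\cdot p^\star(kb,\xi_t).
$$

If $Z_i(T)\le\alpha T$ for all $i$, the benchmark has at most $k\alpha T$ expected misses.

## 3 Learning the Capacities of MinSE

A *selection rule* $\pi$ picks an index $\pi_t\in[K]$ using anything known before $Y_t$, including features. Let $Z_\pi(T)=\sum_{t\le T}z_{t,\pi_t}$. Examples are the $K$ constant rules and the *smallest-set rule*, whose miss count we denote by $Z_{\min}(T)$.

Fix a finite family $\Pi$ of rules. A vector $w\in\mathbb R_+^\Pi$ induces capacities and a total size

$$
u_{t,i}(w)=\sum_{\pi:\,\pi_t=i}w_\pi,\qquad \mathrm{Size}_T(w)=\sum_{t\le T}\xi_t\cdot p^\star(u_t(w),\xi_t).
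$$

### 3.1 The Ledger Algorithm

The algorithm keeps a wealth $W_\pi$ for each rule and uses it as that rule's capacity. It also keeps a *ledger*, a positive step function $h$ on an interval $[0,B_t]$. Each point of the interval represents a unit of a competitor's budget of misses. The height $h$ records the saving that this unit could have bought so far.

---

**Algorithm 1: Ledger MinSE**

**Input:** rules $\Pi$, initial wealth $\omega\in(0,1]$, step $\gamma\in(0,1)$, base price $\theta>0$, budgets $1/\theta\le B_1\le B_2\le\cdots$.

Set $W_\pi=\omega$ for all $\pi$, and start with an empty ledger. For $t=1,2,\dots$:

1. **Select.** Let $u_t=u_t(W)$ and $p_t=p^\star(u_t,\xi_t)$. Output $C_I^{(t)}$ with $I\sim p_t$.
2. **Extend** $h$ to $[0,B_t]$, with value $\theta$ on the new part.
3. **Price.** The sizes $\xi_{t,i}$ cut $[\min_i\xi_{t,i},\,\xi_{t,0})$ into intervals $J=[s,s')$, called *slices*. Let $F_J=\sum_{i:\,\xi_{t,i}\le s}p_{t,i}$. Treat the slices one at a time:
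   - If $F_J=1$, set $\nu_J=0$.
   - Otherwise, choose $A\subseteq[0,B_t]$ on which $h$ is lowest, with $\int_Ah=(1-F_J)|J|$. Set $\nu_J=|A|$, and divide $h$ by $1-F_J$ on $A$.
4. **Update.** Let $\hat z_{t,i}$ be the sum of $\nu_J$ over this round's slices $J\subseteq[\xi_{t,i},\xi_{t,0})$. After observing $Y_t$, set
$$W_\pi\leftarrow W_\pi\big(1+\gamma(\hat z_{t,\pi_t}-z_{t,\pi_t})\big).$$

---

Here "lowest" means that $h(x)\le h(y)$ for all $x\in A$ and $y\notin A$. Such a set exists because $\int h\ge\theta B_t\ge1$. The ledger can be stored as $O(Kt)$ constant pieces, so the algorithm runs in polynomial time.

We call $\hat z_{t,i}$ the *virtual miss* of set $i$. It is the number of misses that would justify the current selection at the prices in the ledger. A rule gains capacity when it misses less than this.

### 3.2 Coverage and Size Guarantees

Define

$$
\Gamma(x)=\Big(1+\frac\gamma\theta\Big)\Big(\frac{x}{1-\gamma}+\frac1\gamma\ln\frac{1+\gamma/\theta}{\omega}\Big),\qquad 
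\Phi(M,L)=M\big(1-e^{-L/M}\big),
$$

with $\Phi(0,L)=0$. The function $\Phi$ is homogeneous of degree one and at most $\min\{M,L\}$. It is nondecreasing and $1$-Lipschitz in each argument.

**Theorem 1 (Guarantees of Ledger MinSE).** *On every sequence and for every $T$, Algorithm 1 satisfies the following.*

*(i) Let $w\in\mathbb R_+^\Pi$ and let $t_0\ge0$ be an integer. If $\sum_\pi w_\pi\Gamma(Z_\pi(t))\le B_t-1/\theta$ for all $t_0<t\le T$, then*

$$\mathrm{Size}_T\le\mathrm{Size}_T(w)+\theta B_T+t_0 .$$

*(ii) If $\Pi$ contains the smallest-set rule, then*

$$\mathrm{Miss}_T\le\Phi\Big(\Gamma(Z_{\min}(T)),\;B_T\ln\Big(1+\frac{S_T}{\theta B_T}\Big)\Big)+\frac{|\Pi|\,\omega}{\gamma}.$$

The theorem does not assume that the predictors are valid. It has the following long-run form.

**Corollary 1 (Long-run selection).** *Let $\Pi$ contain the smallest-set rule, and fix $\alpha_0,\varepsilon,\delta>0$. Algorithm 1 can be tuned, without a horizon, so that the following holds on every infinite sequence. With $\bar\alpha=\limsup_T Z_{\min}(T)/T$,*

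$$
\limsup_{T\to\infty}\frac{\mathrm{Miss}_T}{T}\le(1+\delta)\,\Phi\big(\bar\alpha,\ \alpha_0\ln(1+1/\varepsilon)\big).
$$

*Moreover, for every $w\in\mathbb R_+^\Pi$ with $\limsup_T\sum_\pi w_\pi Z_\pi(T)/T\le\alpha_0$,*

$$
\limsup_{T\to\infty}\frac{\mathrm{Size}_T-\mathrm{Size}_T(w)}{T}\le\varepsilon .
$$

In words, the algorithm comes within $\varepsilon$ of every rule in $\Pi$ that turns out to have miscoverage at most $\alpha_0$, whether or not that rule is stable. Its own miscoverage adapts to $\bar\alpha$, the actual miscoverage of naive selection.

Suppose that $\Pi$ also contains the constant rules and that (1) holds for all $i$. Then $\bar\alpha\le K\alpha$, and the competitors include MinSE with every prior and every $(\eta,\tau)$ such that $e^\eta\alpha+\tau\le\alpha_0$. Intersections and majority votes of the original sets can be added as further candidates, and the bound $\bar\alpha\le K\alpha$ still holds with the original $K$.

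## 4 The Price of Online Selection

### 4.1 The Minimax Trade-off

Fix $K$, $\alpha$, $k\ge1$ and $G\in(0,1]$. A sequence of length $T$ is *admissible* if

$$
Z_i(T)\le\alpha T\ \text{ for all }i\in[K],\qquad \sum_{t\le T}\xi_{t,0}-\mathrm{OPT}_T(k)\le GT .
$$

The second condition sets the scale of the problem. For $G=1$ it is no restriction.

**Definition 1 (Attainability).** A pair $(c,\varepsilon)$ is *attainable* if there are procedures, one for each horizon $T$, such that uniformly over admissible sequences,

$$
\mathrm{Miss}_T\le c\alpha T+o(T),\qquad \mathrm{Size}_T\le\mathrm{OPT}_T(k)+\varepsilon T+o(T).
$$

We call $c$ the *inflation* and $\varepsilon$ the *regret*. Let $\varepsilon^\star(c)$ be the infimum of the attainable regrets at inflation $c$.

**Theorem 2 (Price of online selection).** *Let $\bar K=\min\{K,1/\alpha\}$, let $0<c<\bar K$, and put*

$$\rho=\Big(1-\frac{c}{\bar K}\Big)^{\bar K/k}.$$

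*(i) The pair $(c,G\rho)$ is attainable, with remainders $O(\sqrt T)$. If $K\alpha\le1$ and $c>1$, the pair $(c,4G\rho)$ is attainable by procedures that always output one of the $K$ given sets.*

*(ii) If $k$ and $\bar K/k$ are integers and $G\le\max\{k\alpha,\,(1-\bar K\alpha)c/\bar K\}$, then*

$$\varepsilon^\star(c)=G\rho .$$

*(iii) If $G=1$ and $k$ is an integer, then for every integer $n$ with $c<nk\le\bar K$,*

$$\varepsilon^\star(c)\ge\frac{1-nk\alpha}{9}\Big(1-\frac c{nk}\Big)^n .$$

*In particular, if also $K\alpha\le1/2$ and $k$ divides $K$, then $\rho/18\le\varepsilon^\star(c)\le\rho$.*

The condition on $G$ in (ii) leaves room for the saving in a single round to exceed the average saving. We do not determine the exact constant when $G=1$. The lower bounds cover every procedure, including votes, intersections and recalibration from past labels.

**Example 1 (A fixed prior).** Let $k=1$ and $K\alpha\le1$. Consider an $(\eta,\tau)$-stable rule with a fixed prior and $e^\eta\alpha+\tau\le c\alpha$. Some predictor has prior mass at most $1/K$, so it is selected with probability at most $e^\eta/K+\tau\le c/K$. Let it output $\{0\}$, let all other sets be $[0,G]$, and let every label be $0$. The regret is then at least $G(1-c/K)$. Learning raises the factor $1-c/K$ to the power $K$. For $K=10$, $\alpha=0.01$ and final miscoverage $0.05$, the regret falls from $G/2$ to $G/1024$.

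**Example 2 (Two phases).** Let $K=2$ and $k=1$. For $\alpha T$ rounds, predictor 1 always misses and saves $GT/2$ in total. Nothing more may happen, so a procedure with regret $G/4$ must follow it half of the time. For the next $\alpha T$ rounds, predictor 2 always misses and saves $GT$. The procedure needs a total saving of $3GT/4$, and the cheapest way to get it is to follow half of each phase. This costs $\alpha T$ misses, in agreement with $\rho=1/4$ at $c=1$.

### 4.2 Matching the Best Predictor Costs Bonferroni

The next result is stated in the long-run model (1). It uses a much weaker requirement than vanishing regret.

**Theorem 3 (Necessity of the Bonferroni correction).** *Call an infinite sequence valid if $Z_i(t)\le\alpha t$ for all $i$ and $t$. Let $\mu\ge1$, and suppose that on every valid sequence a procedure satisfies*

$$
\limsup_{T\to\infty}\frac{\mathrm{Size}_T}{T}\le\mu\,\min_{i\in[K]}\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}\xi_{t,i}. \tag{2}
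$$

*Then the supremum of $\limsup_T\mathrm{Miss}_T/T$ over valid sequences is at least $\min\{1,K\alpha\}$.*

In the worst case, such a procedure thus covers no better than always reporting the smallest set.

COMA and AdaCOMA use AdaHedge weights $w^{(t)}$, which satisfy $\sum_{t\le T}w^{(t)}\cdot\xi_t\le\min_i\sum_{t\le T}\xi_{t,i}+O(\sqrt T)$ (de Rooij et al., 2014). The set sampled by AdaCOMA has expected size at most $w^{(t)}\cdot\xi_t$, because $w^{(t)}$ is feasible for MinSE. By Markov's inequality, the majority-vote sets of both methods have size at most $2w^{(t)}\cdot\xi_t$. Used as black-box wrappers, both therefore satisfy (2) with $\mu=2$. No analysis based on (1) alone can improve on Bonferroni for them, even with $\eta=\tau=0$.

### 4.3 Calibrated Predictors

Our lower bounds use predictors whose misses come in long bursts. Some algorithms exclude this. For instance, adaptive conformal inference with a fixed step keeps $|Z_i(t)-\alpha t|$ bounded (Gibbs and Candès, 2021). Conditions of this kind are known to make learning safe (Blum and Shao, 2020; Braverman et al., 2026). The user need not know in advance whether they hold.

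**Proposition 1 (No price for calibrated predictors).** *Let $G=1$, $k\le c<\bar K$ and $1\le D_T=o(T)$. There are procedures attaining $(c,\rho)$ that also satisfy*

$$\mathrm{Miss}_T\le k\alpha T+o(T),\qquad\mathrm{Size}_T\le\mathrm{OPT}_T(k)+o(T)$$

*whenever $|Z_i(t)-\alpha t|\le D_T$ for all $i\in[K]$ and $t\le T$.*

## 5 Selection without Labels

A procedure is *label-free* if its output depends only on the past and current sets and on its own randomness. MinSE, COMA and AdaCOMA are label-free, while Algorithm 1 is not.

Take $G=1$. Let $c^\star(\varepsilon)$ be the infimum of the attainable inflations at regret $\varepsilon$. Let $c^\star_{\mathrm{lf}}(\varepsilon)$ be the same infimum over label-free procedures.

**Theorem 4 (Value of labels).** *Let $k$ be a positive integer, $\varepsilon\in(0,1)$ and $\Lambda=\ln(1/\varepsilon)$.*

*(i) If $k\Lambda\le K$, then $c^\star_{\mathrm{lf}}(\varepsilon)\le k\Lambda\ln\dfrac{eK}{k\Lambda}$.*

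*(ii) Let the parameters vary so that $\Lambda\to\infty$, $K/(k\Lambda)\to\infty$ and $\alpha k\Lambda\ln\frac{K}{k\Lambda}\to0$. Then*

$$
c^\star(\varepsilon)=(1+o(1))\,k\Lambda,\qquad c^\star_{\mathrm{lf}}(\varepsilon)=(1+o(1))\,k\Lambda\ln\frac{K}{k\Lambda}.
$$

The last condition in (ii) says that the final miscoverage tends to zero. In this regime, knowing the best prior requires inflation at most $k$. Learning it multiplies this by $\ln(1/\varepsilon)$, and learning it without labels multiplies it again by $\ln(K/(k\Lambda))$. The bound in (i) is attained by Algorithm 1 with the observed misses replaced by zero.

## References

- B. Awerbuch, Y. Azar, A. Fiat and T. Leighton (1996). Making commitments in the face of uncertainty: how to pick a winner almost every time. *STOC*.
- A. Blum and H. Shao (2020). Online learning with primary and secondary losses. *NeurIPS*.
- M. Braverman, J. Liu, J. Mao, J. Schneider and E. Xue (2026). Optimally pacing budget spending and learning. arXiv:2610.11074.
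- N. Buchbinder and J. Naor (2009). Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- S. de Rooij, T. van Erven, P. Grünwald and W. Koolen (2014). Follow the leader if you can, hedge if you must. *JMLR*.
- R. El-Yaniv, A. Fiat, R. Karp and G. Turpin (2001). Optimal search and one-way trading online algorithms. *Algorithmica*.
- J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan and M. Pál (2009). Online ad assignment with free disposal. *WINE*.
- M. Gasparin and A. Ramdas (2024). Conformal online model aggregation. arXiv:2403.15527.
- I. Gibbs and E. Candès (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- M. Hegazy, L. Aolaritei, M. I. Jordan and A. Dieuleveut (2025). Valid selection among conformal sets. arXiv:2506.20173.
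- L. Huang, L. Pang, Y. Wu and C. Ye (2026). Weighted confidence set via randomized allocation and honest weighting. arXiv:2612.23955.
- N. Immorlica, K. A. Sankararaman, R. Schapire and A. Slivkins (2022). Adversarial bandits with knapsacks. *Journal of the ACM*.
- R. Liang, W. Zhu and R. F. Barber (2024). Conformal prediction after efficiency-oriented model selection. arXiv preprint.
- S. Mannor, J. Tsitsiklis and J. Y. Yu (2009). Online learning with sample path constraints. *JMLR*.
- D. Sarkar, S. Mukhopadhyay and A. Sinha (2025). Online learning for approximately-convex functions with long-term adversarial constraints. arXiv:2508.16992.
- V. Srinivas (2026). Online conformal prediction with efficiency guarantees. *SODA*.
- V. Vovk, A. Gammerman and G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
- V. Vovk, A. Takemura and G. Shafer (2005). Defensive forecasting. *AISTATS*.
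- Y. Wang and T. Wang (2026). Localized conformal model selection. arXiv:2602.19284.
- Y. Yang and A. K. Kuchibhotla (2025). Selection and aggregation of conformal prediction sets. *JASA*.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
- T. Zrnic and M. I. Jordan (2023). Post-selection inference via algorithmic stability. *Annals of Statistics*.

## Outline of the Appendix

Appendix A.1 analyzes Algorithm 1. Appendix A.2 builds a family of hard sequences and proves the results of Section 4. Appendix A.3 applies both tools to label-free procedures.

## A Proofs

### A.1 Proofs of Section 3

Sums over $J$ run over the slices of all rounds up to $T$. Note that $z_{t,0}=\hat z_{t,0}=0$. Since $h\ge\theta$, we have $\nu_J\le|J|/\theta$, and hence $0\le\hat z_{t,i}\le1/\theta$. The first lemma relates virtual misses to real ones.

**Lemma 1 (Wealth).** *For any $z_{t,i}\in\{0,1\}$, the wealths after round $T$ satisfy*

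$$
\sum_\pi W_\pi\le|\Pi|\,\omega+\gamma\sum_{t\le T}p_t\cdot(\hat z_t-z_t). \tag{3}
$$

*Moreover, for every $\pi\in\Pi$,*

$$
\sum_{t\le T}\hat z_{t,\pi_t}\le\Gamma(Z_\pi(T)). \tag{4}
$$

*Proof.* Wealths stay positive because $\gamma<1$. Suppose that $p_{t,i}<u_{t,i}$ or that $u_{t,i}\ge1$. In both cases, MinSE has no probability left after visiting set $i$. Every slice above $\xi_{t,i}$ then has $F_J=1$, so $\hat z_{t,i}=0$.

It follows that $u_t\cdot\hat z_t=p_t\cdot\hat z_t$, while $u_t\cdot z_t\ge p_t\cdot z_t$. The total wealth changes by $\gamma\,u_t\cdot(\hat z_t-z_t)$ in round $t$, which gives (3).

If $W_\pi\ge1$, then $u_{t,\pi_t}\ge1$, so $\hat z_{t,\pi_t}=0$ and $W_\pi$ does not increase. Hence $W_\pi\le1+\gamma/\theta$ at all times. For $0\le\hat z\le1/\theta$ and $z\in\{0,1\}$,

$$
\ln\big(1+\gamma(\hat z-z)\big)\ge\ln(1+\gamma\hat z)+\ln(1-\gamma z)\ge\frac{\gamma\hat z}{1+\gamma/\theta}-\frac{\gamma z}{1-\gamma}.
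$$

Along rule $\pi$, the left sides sum to $\ln(W_\pi/\omega)\le\ln((1+\gamma/\theta)/\omega)$. Rearranging gives (4). ∎

The second lemma solves the selection problem with virtual misses in place of real ones.

**Lemma 2 (Ledger).**

*(a) Let $q_1,\dots,q_T$ be distributions on $\{0,\dots,K\}$ with $\sum_{s\le t}q_s\cdot\hat z_s\le B_t-1/\theta$ for all $t\le T$. Then $\sum_{t\le T}(p_t-q_t)\cdot\xi_t\le\theta B_T$.*

*(b) With $M=\sum_J\nu_J$,*

$$\sum_{t\le T}p_t\cdot\hat z_t\le\Phi\Big(M,\ B_T\ln\Big(1+\frac{S_T}{\theta B_T}\Big)\Big).$$

*Proof.* For a slice $J=[s,s')$ of round $t$, let $Q_J=\sum_{i:\,\xi_{t,i}\le s}q_{t,i}$. Over the slices of that round, $Q_J|J|$ sums to $\xi_{t,0}-q_t\cdot\xi_t$, and $Q_J\nu_J$ sums to $q_t\cdot\hat z_t$. The same identities hold for $F_J$ and $p_t$.

Treating a slice with $F_J<1$ raises $\int_Ah$ from $(1-F_J)|J|$ to $|J|$. After round $T$, therefore,

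$$
\int h=\theta B_T+\sum_{J:\,F_J<1}F_J|J|\le\theta B_T+S_T. \tag{5}
$$

(a) Let $V(x)=\max\{\int\phi h:\ 0\le\phi\le1,\ \int\phi=x\}$, the integral of $h$ over a highest set of measure $x$. We claim that at every moment

$$
\sum Q_J|J|\le V\Big(\sum Q_J\nu_J\Big), \tag{6}
$$

where both sums run over the slices with $F_J<1$ treated so far. This is true at the start, and extending the ledger does not decrease $V$.

Consider the next such slice $J$, in round $t$, with its set $A$. Let $x$ be the current argument of $V$ in (6). The hypothesis gives $x\le B_t-1/\theta\le B_t-\nu_J$. Since $h$ is lowest on $A$, we can choose a highest set $U$ of measure $x$ that is disjoint from $A$. After the update, the function $\phi=\mathbf 1_U+Q_J\mathbf 1_A$ shows that

$$V_{\mathrm{new}}(x+Q_J\nu_J)\ge V_{\mathrm{old}}(x)+Q_J|J|.$$

This proves (6). Since $V\le\int h$, (5) and (6) give $\sum_{J:F_J<1}(Q_J-F_J)|J|\le\theta B_T$. The remaining slices have $Q_J\le1=F_J$. Hence $\sum_t(p_t-q_t)\cdot\xi_t=\sum_J(Q_J-F_J)|J|\le\theta B_T$.

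(b) Treating a slice with $F_J<1$ raises $\int\ln(h/\theta)$ by $\nu_J\ln\frac1{1-F_J}$, and extending the ledger leaves it unchanged. By Jensen's inequality and (5),

$$
\sum_{J:\,F_J<1}\nu_J\ln\frac1{1-F_J}=\int\ln\frac h\theta\le B_T\ln\Big(1+\frac{S_T}{\theta B_T}\Big)=:L .
$$

The claim is trivial if $M=0$. Otherwise, Jensen's inequality with weights $\nu_J/M$ gives $\sum_J\nu_J(1-F_J)\ge Me^{-L/M}$. Thus $\sum_tp_t\cdot\hat z_t=\sum_J\nu_JF_J\le\Phi(M,L)$. ∎

*Proof of Theorem 1.* (i) Let $q_t$ be the point mass on the fallback for $t\le t_0$, and let $q_t=p^\star(u_t(w),\xi_t)$ afterwards. Then $q_t\cdot\hat z_t=0$ for $t\le t_0$, and $q_t\cdot\hat z_t\le\sum_\pi w_\pi\hat z_{t,\pi_t}$ for all $t$. By (4), Lemma 2(a) applies. It remains to note that $\sum_tq_t\cdot\xi_t\le\mathrm{Size}_T(w)+t_0$.

(ii) By (3), $\mathrm{Miss}_T=\sum_tp_t\cdot z_t\le\sum_tp_t\cdot\hat z_t+|\Pi|\omega/\gamma$. The virtual misses of the smallest-set rule sum to $M$, so (4) gives $M\le\Gamma(Z_{\min}(T))$. Lemma 2(b) concludes. ∎

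*Proof of Corollary 1.* Take $\omega=1/|\Pi|$, $\theta=\varepsilon/((1+\delta)\alpha_0)$ and $B_t=(1+\delta)\alpha_0t+1/\theta$, so that $\theta B_T=\varepsilon T+1$. Choose $\gamma$ so small that the affine function $\Gamma$ has slope strictly below $1+\delta$. Each $w$ in the statement then meets the condition of Theorem 1(i) with a finite $t_0$ independent of $T$. This gives the size bound. The coverage bound follows from Theorem 1(ii), the inequality $S_T\le T$, and the properties of $\Phi$. ∎

### A.2 Proofs of Section 4

*Proof of Theorem 2(i).* Put $\varepsilon=G\rho$. Let $\Pi$ consist of the constant rules and the smallest-set rule, and take

$$
\omega=\frac1{K+1},\qquad\gamma=T^{-1/2},\qquad\theta=\frac{\varepsilon}{k\alpha},\qquad B_t\equiv B=k\,\Gamma(\alpha T)+\frac1\theta .
$$

For $0\le x\le T$ we have $x\le\Gamma(x)\le x+O(\sqrt T)$. Hence $\varepsilon T\le\theta B\le\varepsilon T+O(\sqrt T)$. Run Algorithm 1 until its saving first reaches $(G-\varepsilon)T$, and output the fallback from then on.

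If this threshold is reached, admissibility gives $\mathrm{Size}_T-\mathrm{OPT}_T(k)\le GT-S_T\le\varepsilon T$. Otherwise, apply Theorem 1(i) with $t_0=0$ and $w=kb$ on the constant rules, for the optimal $b$. This gives $\mathrm{Size}_T-\mathrm{OPT}_T(k)\le\theta B$.

In both cases $S_T\le(G-\varepsilon)T+1$, so

$$
B\ln\Big(1+\frac{S_T}{\theta B}\Big)\le B\ln\Big(\frac1\rho+\frac1{\theta B}\Big)\le B\ln\frac1\rho+\frac1\theta .
$$

Also $Z_{\min}(T)\le\min\{T,K\alpha T\}=\bar K\alpha T$. Theorem 1(ii), applied at the last round of the algorithm, yields

$$
\mathrm{Miss}_T\le T\,\Phi\big(\bar K\alpha,\ k\alpha\ln(1/\rho)\big)+O(\sqrt T)=c\alpha T+O(\sqrt T).
$$

For the second claim, run this procedure at inflation $c'=K(c-1)/(K-1)$, and replace the fallback by a uniformly chosen candidate. Sizes can only decrease. Set $i$ is now selected with probability $p_{t,i}+p_{t,0}/K\le(1-1/K)p_{t,i}+1/K$. The inflation is thus at most $(1-1/K)c'+1=c$. The regret is at most

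$$G(1-c'/K)^{K/k}=G\rho\,(1-1/K)^{-K/k}\le4G\rho .\qquad∎$$

All our fixed-horizon lower bounds come from the next lemma. Theorem 2 uses only the case $N=m=H=1$.

**Lemma 3 (Ladder).** *Let $k$ be a positive integer. Let $N=N_0>N_1>\dots>N_m=0$ be integers, and put $f_s=1-N_s/N_{s-1}$ and $H=\sum_{s=1}^m f_s$. Let $0<a_1\le\dots\le a_n\le G$ satisfy*

$$
nkN\le K,\qquad m\sum_{r=1}^n\max\{k\alpha,\ a_r/H\}\le1. \tag{7}
$$

*Suppose that $(c,\varepsilon)$ is attainable, by label-free procedures if $N>1$. Then*

$$
c\ge kH\Big[\Big(1-\frac{\varepsilon}{a_1}\Big)+\sum_{r=2}^n\Big(1-\frac{a_{r-1}}{a_r}\Big)\Big].
$$

*Proof.* Fix $\alpha'\in(0,\alpha)$. Put $d_r=\max\{\alpha,a_r/(kH)\}$ and $L_r=a_r/(kHd_r)\le1$. Call a round *idle* if all sets, including the fallback, equal $\{0\}$ and the label is $0$.

*Construction.* We build a random sequence with $n$ phases. Phase $r$ consists of $k$ successive tournaments. Each tournament uses $N$ predictors not used before, all initially *alive*, and has $m$ stages of $\lfloor d_rT\rfloor$ rounds. By (7), there are enough predictors and rounds. During phase $r$, the fallback is $[0,L_r]$, and so is the set of every predictor not alive in the current tournament.

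In stage $s$ there are $N_{s-1}$ alive predictors. Cut $(0,L_r]$ into $N_{s-1}$ equal cells, ordered cyclically. The $l$-th alive predictor outputs $[0,L_r]$ minus the $N_{s-1}-N_s$ consecutive cells that start at cell $l$. Each alive predictor thus saves $f_sL_r$ per round, and each cell is omitted by exactly $N_{s-1}-N_s$ of them.

Draw one cell uniformly for the whole stage, independently of the past. Independently in each round, the label is uniform on this cell with probability $\alpha'/d_r$, and is $0$ otherwise. At the end of the stage, the predictors that omit this cell cease to be alive.

Let $P_r$ be the law of the sequence made of phases $1,\dots,r$ followed by idle rounds up to time $T$.

*Admissibility.* A predictor misses only in its last stage alive, and its miss count is binomial with mean at most $\alpha'T$. A predictor used in phase $j$ saves at most $Hd_jL_jT=a_jT/k$. So MinSE with capacities $kb$ saves at most $a_nT\le GT$. Under each $P_r$, the sequence is therefore admissible with probability tending to one. Since misses and regret are at most $T$, both bounds of Definition 1 hold in expectation under $P_r$.

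*The benchmark.* From each tournament of phase $r$, take one predictor that is alive in the last stage. The uniform prior on these $k$ predictors gives each of them capacity one. Under $P_r$, the benchmark thus saves at least $a_rT-O(1)$.

*The procedure.* In a round of phase $j$, the output $\hat C^{(t)}$ is independent of $Y_t$. For $N=1$ this holds because there is one cell and the labels are independent. For a label-free procedure it holds because the sets seen so far do not depend on the current cell or label. The label is uniform on $(0,L_j]$ with probability $\alpha'/d_j$, so

$$
\mathbb P\{Y_t\notin\hat C^{(t)}\}\ge\frac{\alpha'}{d_jL_j}\,\mathbb E\big[L_j-\lambda(\hat C^{(t)})\big]=\frac{kH\alpha'}{a_j}\,\mathbb E\big[L_j-\lambda(\hat C^{(t)})\big].
$$

Let $x_jT$ be the expected number of misses in phase $j$. It is the same under all $P_r$ with $r\ge j$. Idle rounds give no positive saving, so the regret bound under $P_r$ implies

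$$
\sum_{j\le r}a_jx_j\ge kH\alpha'(a_r-\varepsilon)-o(1),\qquad r=1,\dots,n .
$$

Multiply by $1/a_r-1/a_{r+1}\ge0$, with $1/a_{n+1}=0$, and sum over $r$. The left side becomes $\sum_jx_j$, which is at most $c\alpha+o(1)$ under $P_n$. The right side becomes $kH\alpha'$ times the bracket in the statement, minus $o(1)$. Let $T\to\infty$, and then $\alpha'\to\alpha$. ∎

*Proof of Theorem 2(ii) and (iii).* Take $N=1$ in Lemma 3. If $a_1,\dots,a_n$ meet its conditions and $a_0>0$, then

$$
\sum_{r=1}^n\Big(1-\frac{a_{r-1}}{a_r}\Big)\ge\frac ck\quad\Longrightarrow\quad\varepsilon^\star(c)\ge a_0, \tag{8}
$$

because the sum is strictly decreasing in $a_0$.

(ii) Let $n=\bar K/k$, $q=1-c/\bar K$ and $a_r=Gq^{n-r}$. The sum in (8) equals $n(1-q)=c/k$, and $a_0=G\rho$. It remains to check (7). If $G\le k\alpha$, the sum in (7) is $\bar K\alpha\le1$. If $G\le(1-\bar K\alpha)c/\bar K$, it is at most $\bar K\alpha+G/(1-q)\le1$.

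(iii) Put $y=c/k$ and $g=1-nk\alpha$. We may assume $g>0$. Let

$$\sigma_l=\sum_{j=0}^{l-1}\frac2{j+3}\ \ge\ 2\ln\frac{l+3}3 .$$

For $1\le l\le n$ and $0<q\le1$, consider the ladder with $l$ phases given by

$$a_{l-j}=\frac{g\,q^j}{(j+1)(j+2)},\qquad j=0,\dots,l .$$

Its terms sum to at most $g$, so (7) holds. Since $a_{l-j-1}/a_{l-j}=q\,(1-\frac2{j+3})$, the sum in (8) equals $l-q(l-\sigma_l)$.

If $y\ge\sigma_n$, take $l=n$ and $q=(n-y)/(n-\sigma_n)$, so that this sum is $y$. Then

$$q^n\ge(1-y/n)^ne^{\sigma_n}\ge(1-y/n)^n\,\frac{(n+3)^2}9,$$

and hence $a_0\ge\frac g9(1-y/n)^n$.

If $y<\sigma_n$, take $q=1$ and the least $l$ with $\sigma_l\ge y$. Then $y>\sigma_{l-1}\ge2\ln\frac{l+2}3$, so

$$a_0\ge\frac{g}{(l+2)^2}\ge\frac g9e^{-y}\ge\frac g9(1-y/n)^n .$$

In both cases (8) gives the claim. The last assertion follows by taking $n=K/k$. ∎

*Proof of Theorem 3.* Fix $0<\beta<\min\{1,K\alpha\}$ and $\chi\in(0,1)$. Choose an integer $n$ with

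$$
\beta/n<\min\{\alpha(1-\beta),\ \alpha-\beta/K\}. \tag{9}
$$

Put $\zeta=\chi(1-\beta)/(4\mu)$ and $L_r=\zeta^{\,n-r}$. Let $i(r)\in[K]$ be congruent to $r$ modulo $K$. We build a deterministic sequence in epochs.

*An epoch.* Suppose that $t_0$ rounds have been fixed. Choose a large integer $\ell$ and put $T=n\ell/\beta$, so that $T\to\infty$ and $t_0/T\to0$ along the epochs. Play idle rounds until time $\lceil(1-\beta)T\rceil$, followed by at most $n$ phases of $\ell$ rounds each. In phase $r$, predictor $i(r)$ outputs $\{0\}$, and all other sets, including the fallback, equal $[0,L_r]$.

Let $x$ and $s$ be the procedure's expected misses and expected total size in this phase, as functions of the labels of the phase. For independent uniform labels on $(0,L_r]$, the mean of $x+s/L_r$ is at least $\ell$. We fix labels in $(0,L_r]$ for which $x+s/L_r\ge\ell$.

If $s\ge\chi\ell L_r$, we end the epoch and say that it has *type* $r$. Otherwise $x>(1-\chi)\ell$, and we move on. An epoch that passes all $n$ phases without receiving a type is *complete*.

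*Validity.* Assume that $Z_i(t)\le\alpha t$ up to time $t_0$. After $v\in[0,\beta T]$ rounds of the phases, each predictor has at most $\alpha t_0+v/K+\beta T/n$ misses. We need this to be at most $\alpha((1-\beta)T+v)$. Both sides are affine in $v$. By (9), the inequality holds at $v=0$ and at $v=\beta T$ once $T$ is large enough. So the sequence is valid.

*Conclusion.* Suppose that only finitely many epochs are complete. Let $r$ be the largest type that occurs infinitely often. At the end of an epoch of type $r$, the procedure's average size is at least $\chi\ell L_r/(T+1)$. The left side of (2) is thus at least $\chi\beta L_r/n$.

Every sufficiently late epoch has type at most $r$. In such an epoch, predictor $i(r)$ has total size at most $\ell\sum_{j<r}L_j\le2\zeta\ell L_r$, all of it incurred after time $(1-\beta)T$. Its running average does not increase in idle rounds. Its long-run average size is therefore at most

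$$
\lim\frac{t_0+2\zeta\ell L_r}{(1-\beta)T}=\frac{\chi\beta L_r}{2\mu n}.
$$

This contradicts (2). So infinitely many epochs are complete. Each of them contains at least $(1-\chi)\beta T$ expected misses and ends by time $T+1$. The long-run miscoverage is thus at least $(1-\chi)\beta$, and $\beta$ and $\chi$ were arbitrary. ∎

*Proof of Proposition 1.* The function

$$
w\mapsto\xi_t\cdot p^\star(w,\xi_t)=\xi_{t,0}-\int_0^{\xi_{t,0}}\min\Big\{1,\sum_{i\in[K]:\,\xi_{t,i}\le s}w_i\Big\}\,ds
$$

is convex and has subgradients in $[-1,0]^K$. Generate $w_t\in k\Delta^{K-1}$ by projected subgradient descent with step $\kappa=(TD_T)^{-1/2}$. On any initial segment its regret is $O(1/\kappa+\kappa T)=o(T)$ (Zinkevich, 2003). Its total movement is $O(\kappa T)$.

Play $p^\star(w_t,\xi_t)$ up to and including the first round $t_1$ in which $|Z_i(t)-\alpha t|>D_T$ for some $i$. Set $t_1=T$ if there is no such round. Summation by parts gives

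$$
\mathrm{Miss}_{t_1}\le\sum_{t\le t_1}w_t\cdot z_t\le k\alpha t_1+(D_T+1)\Big(k+\sum_{t<t_1}\|w_{t+1}-w_t\|_1\Big)=k\alpha t_1+o(T).
$$

This proves the claim for calibrated predictors.

On a general admissible sequence, each predictor misses at most $\alpha T'+D_T+1$ times in the remaining $T'=T-t_1$ rounds. On these rounds, run the procedure of Theorem 2(i) with the same $\omega,\gamma,\theta$. Use the budget $B=k\Gamma(\alpha T'+D_T+1)+1/\theta$ and the saving threshold $(1-\rho)T'$. The proof of that theorem gives at most $c\alpha T'+o(T)$ misses, and excess size at most $\rho T'+o(T)$ against every prior. Adding the two parts and using $k\le c$ shows that $(c,\rho)$ is attained. ∎

### A.3 Proofs of Section 5

*Proof of Theorem 4.* (i) Fix $\delta>0$. Run Algorithm 1 with the constant rules, with $z_t$ replaced by $0$ in the update, and with

$$
\omega=\frac{k\Lambda}K,\qquad\gamma=\frac12,\qquad B_t\equiv B=2k\ln\frac1\omega+\delta,\qquad\theta=\frac{\varepsilon T}B .
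$$

Switch to the fallback once the saving reaches $(1-\varepsilon)T$. This procedure is label-free.

As $T\to\infty$, we have $\theta\to\infty$ and $\Gamma(0)\to2\ln(1/\omega)$. Hence $k\Gamma(0)\le B-1/\theta$ for large $T$. If the threshold is never reached, Theorem 1(i) with zero miss counts bounds the excess size by $\theta B=\varepsilon T$. If it is reached, the same bound holds because the benchmark saves at most $T$.

By (3) with $z_t=0$, Lemma 2(b) and $\Phi(M,L)\le L$, the final wealths satisfy

$$
\sum_iW_i\le K\omega+\frac B2\ln\Big(1+\frac{(1-\varepsilon)T+1}{\varepsilon T}\Big)=k\Lambda\ln\frac{eK}{k\Lambda}+\frac{\delta\Lambda}2+o(1).
$$

Wealths never decrease in this run, so $p_{t,i}$ is at most the final $W_i$ in every round. The true misses therefore satisfy $\mathrm{Miss}_T\le\sum_iW_iZ_i(T)\le\alpha T\sum_iW_i$. Letting $\delta\to0$ proves (i).

(ii) Theorem 2(i) gives $c^\star(\varepsilon)\le\bar K(1-\varepsilon^{k/\bar K})\le k\Lambda$. Together with part (i), this proves both upper bounds.

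For the lower bounds, fix an integer $j\ge2$. Let $n$ be the largest integer with $(1-1/j)^n\ge2j^2\varepsilon$. Since $\frac1j\le\ln\frac j{j-1}\le\frac1{j-1}$,

$$(1-o(1))(j-1)\Lambda\le n\le j\Lambda .$$

Put $a_r=(1-1/j)^{n-r}/(2j^2)$. Then $\sum_ra_r\le1/(2j)$ and $\varepsilon\le(1-1/j)a_1$. The bracket in Lemma 3 is therefore at least $n/j$.

First take $N=1$. Condition (7) holds eventually, because $nk/K\to0$ and $nk\alpha\to0$. So $c^\star(\varepsilon)\ge kn/j\ge(1-1/j-o(1))\,k\Lambda$.

For label-free procedures, take $N=\lfloor K/(nk)\rfloor$, so that $\ln N=\ln\frac K{k\Lambda}+O(1)$. Define $N_s=N_{s-1}-\lceil N_{s-1}/j\rceil$ until the sequence reaches $0$. Then $f_s\ge1/j$, so $m\le jH$. Also $f_s\le\sum_{N_s<l\le N_{s-1}}1/l$, so $H\le1+\ln N$. The left side of the second condition in (7) is at most

$$
mnk\alpha+\frac mH\sum_ra_r\le j^2\alpha k\Lambda(1+\ln N)+\frac12,
$$

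which is eventually below $1$.

Finally, $N_s+1\ge(1-1/j)N_{s-1}$ gives

$$
\ln\frac{N_{s-1}+1}{N_s+1}\le\frac{N_{s-1}-N_s}{N_s+1}\le\frac{f_s}{1-1/j}.
$$

Summing over $s$ yields $H\ge(1-1/j)\ln(N+1)$. By Lemma 3,

$$
c^\star_{\mathrm{lf}}(\varepsilon)\ge\frac{kHn}{j}\ge\big((1-1/j)^2-o(1)\big)\,k\Lambda\ln\frac K{k\Lambda}.
$$

Since $j$ was arbitrary, both lower bounds follow. ∎
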